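# Uniqueness, Energy or Order: A Complexity Dichotomy for Implicit Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit graph neural network (IGNN) defines node embeddings by a fixed-point equation, whereas an unfolded network (UGNN) obtains them by descending an energy. The first approach permits asymmetric weights but constrains them so that the fixed point is unique. The second needs no uniqueness but appears to force symmetric weights. We determine whether these restrictions are necessary, for tanh and for bounded monotone piecewise-linear activations on undirected graphs.

For every fixed rational weight matrix, finding an approximate IGNN fixed point is either solvable in polynomial time or PPAD-complete. The tractable matrices are those whose irreducible blocks each lie within the uniqueness threshold, have a symmetric or concave-minimax energy, or preserve an order. For every other matrix, no efficiently computable energy represents the fixed points, whatever its hidden variables and readout, unless PPAD ⊆ PLS. In particular, for generic weights of width at least three that do not preserve an order, hardness begins exactly at the uniqueness threshold.

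## 1 Introduction

A message-passing network must apply many layers to carry information far across a graph. Two model families define their embeddings directly as the outcome of such a long computation. An IGNN (Gu et al., 2020) uses a solution of

$$Y=\sigma(PYW+X),\tag{1}$$

where $P$ is a propagation matrix, $W$ a weight matrix and $X$ the encoded node features. A UGNN instead uses the iterates of a descent method on a graph-dependent energy.

Yang et al. (2021) compared the two and identified a trade-off. If $W$ is small enough, then (1) has a unique solution whether or not $W$ is symmetric. If $W$ is symmetric, then (1) is the stationarity condition of an energy, and descent remains meaningful without uniqueness. Since $Y\mapsto YW$ is not a gradient for asymmetric $W$, they suggested that such weights admit no natural energy. They also pointed out that this apparent inevitability of symmetry had received little study.

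The gradient obstruction concerns one vector field in one set of coordinates. It says nothing about energies with extra hidden variables, nonlocal terms or nonlinear readouts. Nor does it exclude some other principle that makes large asymmetric weights usable. We address all of these possibilities by classifying the computational complexity of (1) for each $W$.

Section 2 fixes the setting and Section 3 describes the tractable regimes. Section 4 states the dichotomy, and Section 5 applies it to weight symmetry. Proofs appear in the appendices. The contributions are as follows.

- We identify the threshold for uniqueness on all undirected graphs, and show that a polynomial-time solver exists all the way up to it.
- Beyond this threshold, we prove PPAD-completeness for every irreducible weight matrix outside two explicit families. The matrix stays fixed, however slightly it exceeds the threshold.
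- We deduce a necessary and sufficient condition for an IGNN to have an energy representation, assuming PPAD ⊄ PLS.

## 2 Basic Setup

Let $\mathcal P$ be the set of symmetric, entrywise nonnegative matrices $P$, of any size $n$, with $\|P\|_2\le1$. It contains the normalized adjacency matrix $D^{-1/2}AD^{-1/2}$ of every undirected graph. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\circ$ for the entrywise product.

Fix $W\in\mathbb Q^{d\times d}$ and an entrywise activation $\sigma$. We assume that $\sigma$ is either tanh, or a bounded, continuous, nondecreasing piecewise-linear function with finitely many rational pieces and largest slope $1$. Examples of the latter are hardtanh and ReLU6. Boundedness ensures that (1) has a solution.

The problem $\mathrm{EQ}(W,\sigma)$ receives $P\in\mathcal P$, $X\in\mathbb Q^{n\times d}$ and $1/\epsilon$ in unary. It asks for any **$\epsilon$-equilibrium**, meaning a matrix $Y$ with

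$$\|Y-\sigma(PYW+X)\|_\infty\le\epsilon .$$

As an approximate Brouwer problem, it belongs to PPAD (Papadimitriou, 1994). The class PLS (Johnson et al., 1988) consists of search problems solvable by descending an efficiently computable potential, possibly for exponentially many steps. The inclusion PPAD ⊆ PLS is believed to be false, and it fails relative to an oracle (Morioka, 2001).

We call the indices $1,\dots,d$ *channels* and draw an arc $a\to b$ when $W_{ab}\ne0$. The *blocks* of $W$ are its principal submatrices on the strongly connected components. A matrix with one block is *irreducible*.

## 3 Overview of the Tractable Regimes

### 3.1 The Uniqueness Threshold

In the spirit of the sign-real spectral radius of Rump (1997), define

$$\tau(W)=\sup\big\{t\ge0:\ Y\circ(PYW)\ge t\,Y\circ Y\ \text{ for some }P\in\mathcal P,\ Y\neq0\big\}.\tag{2}$$

**Lemma 1.** *The function $\tau$ is positively homogeneous and lower semicontinuous. For every real eigenvalue $\lambda$ of a principal submatrix of $W$,*

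$$|\lambda|\le\tau(W)\le\min\big\{\tfrac12\|W+W^\top\|_2,\ \lambda_{\rm pf}(|W|)\big\},$$

*where $\lambda_{\rm pf}$ is the Perron–Frobenius eigenvalue. If $\tau(W)<1$, then (1) has a unique solution for all $P\in\mathcal P$ and all $X$. If $\tau(W)>1$, then some instance has more than one solution.*

Thus $\tau(W)<1$ includes the Perron–Frobenius condition of Gu et al. (2020) and the spectral-norm condition of Yang et al. (2021). It also includes the monotone-operator condition (Winston and Kolter, 2020; Baker et al., 2023) when that is imposed on all graphs. Each of these comes with a contraction or monotonicity inequality that yields a solver. Definition (2) supplies no such inequality, but uniqueness on *all* graphs still controls the conditioning on each one.

**Lemma 2.** *Let $W$ be irreducible with $\tau(W)\le1$, and suppose no signs $e_a\in\{\pm1\}$ make all $e_aW_{ab}e_b$ nonnegative. For $P\in\mathcal P$, $0<\gamma\le\frac12$ and $\Lambda\in[0,1]^{n\times d}$, the linear map*

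$$V\mapsto V-(1-\gamma)\,\Lambda\circ(PVW)$$

*has an inverse of norm at most $(Cn/\gamma)^C$, where $C$ depends only on $W$.*

### 3.2 Three Types of Weight Matrix

We distinguish three overlapping types of irreducible matrix.

- **Type U (uniqueness).** $\tau(W)\le1$.
- **Type E (energy).** There is an invertible diagonal $\Delta$ such that $W\Delta$ is symmetric and $W_-$ has spectral radius at most $1$. Here $W_\pm$ denotes the principal submatrix on $\{a:\pm\Delta_a>0\}$. The condition on $W_-$ is vacuous if $\Delta\succ0$.
- **Type O (order).** There are signs $e_a$ with $e_aW_{ab}e_b\ge0$ for all $a,b$.

Call $W$ **tame** if each of its blocks has at least one of these types.

Type E with $\Delta=I$ is the symmetric case of Hopfield (1984) and Yang et al. (2021). Indefinite $\Delta$ gives the excitatory–inhibitory minimax structure of Seung et al. (1998). The bound on $W_-$ makes the inner maximization concave, so it can be eliminated, much as Hollender et al. (2025) eliminate independent adversaries in team games. Type O is the setting of the fixed-point theorem of Tarski (1955).

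## 4 Complexity Comparisons

**Theorem 3 (Dichotomy).** *Fix $W$ and $\sigma$ as in Section 2.*

*(a) If $W$ is tame, then $\mathrm{EQ}(W,\sigma)$ is solvable in polynomial time. Each block is solved by polynomially many descent steps on an explicit energy.*

*(b) If $W$ is not tame, then $\mathrm{EQ}(W,\sigma)$ is PPAD-complete. This holds even when $P$ is the normalized adjacency matrix of a simple unweighted graph.*

For example, the matrix

$$\begin{pmatrix}a&b\\-b&c\end{pmatrix},\qquad b\ne0,$$

is on the hard side exactly when $|a|>1$ and $|c|>1$. The size of $b$ is irrelevant. If instead $W$ is $-w$ times the cyclic permutation of three channels, with $w>0$, then Lemma 1 gives $\tau(W)=w$. This matrix is on the hard side exactly when $w>1$.

Hardness was previously known for related systems whose directed interactions are part of the input, such as threshold games (Papadimitriou and Peng, 2021; Deligkas et al., 2022). It was also known for games mixing coordination and zero-sum edges (Cai and Daskalakis, 2011). Hajiaghayi and Mahdavi (2026) obtain complexity thresholds for network Cournot competition. The coincidence of hardness with loss of uniqueness parallels the results of Weitz (2006) and Sly (2010) for the hard-core model.

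The difficulty in part (b) is that every edge is undirected and carries the same $W$, while $\|P\|_2\le1$ prevents us from amplifying signals with large edge weights. We therefore tune a small graph exactly to the point where uniqueness is lost. It then responds strongly to weak inputs along a single direction, and acts as one scalar variable. Weak paths between copies of this graph realize a cone of possible interactions, which the cycles of $W$ determine. Reduction to critical modes is a classical idea in bifurcation theory (see Hoppensteadt and Izhikevich, 1997). Here it must control every equilibrium of the network, rather than only those near a chosen one.

The one hardness result that Theorem 3 imports is the following.

**Proposition 4** (Bernasconi et al., 2026, Theorem 4.1; see also Anagnostides et al., 2026). *The following problem is PPAD-hard. Given $H\in\mathbb Q^{m\times m}$, $p\in\mathbb Q^m$, a diagonal sign matrix $J$ with $JH$ symmetric, and $\delta>0$, find $z\in[-1,1]^m$ such that*

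$$(Hz+p)_i\,(z'-z_i)\le\delta\qquad\text{for all }i\text{ and all }z'\in[-1,1].\tag{3}$$

*The entries of $H$ and $p$, and also $1/\delta$, may be assumed polynomially bounded in $m$.*

This is their theorem on stationary points of a quadratic min-max objective $f$, after rescaling the box and writing $Hz+p=-J\nabla f(z)$.

## 5 How Inevitable Are Symmetric Propagation Weights?

To make the negative result independent of architecture, we use a broad definition. An **energy model** for $(W,\sigma)$ assigns to each instance a space of hidden states, encoded by polynomially many bits. It has a polynomial-time initial state, energy, update and readout. Any state whose energy the update fails to lower must be read out as an $\epsilon$-equilibrium. Nonconvex penalties, attention, nonlocal terms and exponentially many descent steps are all allowed.

**Corollary 5.** *Assume PPAD ⊄ PLS. Then $(W,\sigma)$ has an energy model if and only if $W$ is tame.*

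Symmetry in the literal sense is therefore not necessary, but the list of alternatives is short. For typical matrices only uniqueness remains.

**Corollary 6.** *Let $d\ge3$. Suppose $W$ has no zero entries, is not of type O, and satisfies $W_{12}W_{23}W_{31}\ne W_{21}W_{32}W_{13}$. For rational $c>0$, the problem $\mathrm{EQ}(cW,\sigma)$ is solvable in polynomial time if $c\,\tau(W)\le1$, and is PPAD-complete otherwise.*

*Moreover, every irreducible symmetric matrix of width $d\ge3$ that has spectral norm above $1$ and is not of type O has arbitrarily small perturbations for which the problem is PPAD-complete.*

The first part excludes only a null set and $2^{d-1}$ of the $2^{d^2}$ sign patterns. The second shows that, beyond the uniqueness threshold, approximate symmetry is no substitute for exact symmetry in the worst case.

Exact symmetry also has a limit. When $\|W\|_2<1$, iterating (1) converges linearly. The next result concerns larger norms and the class CLS = PPAD ∩ PLS.

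**Corollary 7.** *Let $\sigma$ be piecewise linear. Let $W$ be symmetric, irreducible and not of type O, with $\|W\|_2>1$. If $\epsilon$ is given in binary, finding an $\epsilon$-equilibrium for $P\in\mathcal P$ is CLS-hard.*

## 6 Conclusions

- Under standard complexity assumptions, uniqueness, energy and order, applied block by block, account for every weight matrix whose equilibria can be computed on all undirected graphs.
- Beyond the uniqueness threshold, general asymmetric weights pose a harder problem than energy descent can solve. Additional hidden variables do not close the gap.
- These results are worst-case, and the polynomial exponent for type U depends on $d$. They do not cover unbounded activations such as ReLU, for which equilibria need not exist. Computing $\tau(W)$ for general $W$ is left open.

## References

- I. Anagnostides, I. Panageas, T. Sandholm, J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.
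- J. Baker, Q. Wang, C. Hauck, B. Wang. Implicit graph neural networks: a monotone operator viewpoint. *ICML*, 2023.
- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.
- Y. Cai, C. Daskalakis. On minmax theorems for multiplayer games. *SODA*, 2011.
- A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022.
- J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
- M. Fiedler, V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.*, 1962.
- F. Gu, H. Chang, W. Zhu, S. Sojoudi, L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.
- M. Hajiaghayi, M. Mahdavi. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931, 2026.
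- A. Hollender, G. Maystre, S. G. Nagarajan. The complexity of two-team polymatrix games with independent adversaries. *ICLR*, 2025.
- J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS*, 1984.
- F. Hoppensteadt, E. Izhikevich. *Weakly Connected Neural Networks*. Springer, 1997.
- D. Johnson, C. Papadimitriou, M. Yannakakis. How easy is local search? *JCSS*, 1988.
- T. Morioka. *Classification of Search Problems and Their Definability in Bounded Arithmetic*. Master's thesis, Toronto, 2001.
- C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*, 1994.
- C. Papadimitriou, B. Peng. Public goods games in directed networks. *EC*, 2021.
- S. Rump. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.*, 1997.
- H. S. Seung, T. Richardson, J. Lagarias, J. Hopfield. Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. *NIPS 10*, 1998.
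- A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
- A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.*, 1955.
- D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.
- E. Winston, J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.
- Y. Yang, T. Liu, Y. Wang, Z. Huang, D. Wipf. Implicit vs unfolded graph neural networks. arXiv:2111.06592, 2021.

## Appendix A. Notation Used in Proofs

Constants $C$ and $O(\cdot)$ depend only on $W$ and $\sigma$. A *unit* is a pair (node, channel). We write $N_P$ for the matrix of $Y\mapsto PYW$, indexed by units.

A *walk* is any sequence of channels $\pi=(a_0,\dots,a_k)$ with $k\ge0$. Its weight is $w(\pi)=\prod_{l=1}^kW_{a_{l-1}a_l}$, and $\bar\pi$ is its reversal.

**Sign fact.** *If $W$ is irreducible and not of type O, then from any channel to any channel there are walks of both positive and negative weight with $k<2d$.*

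Indeed, suppose no closed walk had negative weight. Then all nonzero walks from a fixed root to $a$ would share a sign $e_a$, giving type O. So a negative closed walk exists, and the digraph on the $2d$ pairs (channel, accumulated sign) is strongly connected.

**Normalization.** Shifts of the argument and value of $\sigma$, and a common rescaling of both, can be absorbed into $X$ and $Y$. In the piecewise-linear case we may therefore assume that $\sigma(t)=t$ precisely on $[-1,1]$. In both cases, $|\sigma(t)|\le|t|$ and $\sigma(t)=t+O(|t|^3)$.

**Switching off.** An input of size $C(\sqrt n+\log(1/\epsilon))$ holds a unit within $O(\epsilon)$ of $\sup\sigma$ in every $\epsilon$-equilibrium. We subtract its constant contribution from the other inputs and call it *off*.

Replacing an $\epsilon$-equilibrium $Y$ by $\sigma(PYW+X)$ moves it by at most $\epsilon$. The remaining units then satisfy their equations exactly, with the off units deleted and the inputs perturbed by $O(\epsilon\sqrt n)$.

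## Appendix B. Proofs Related to Tractability

### B.1 Proof of Lemma 1

Homogeneity is immediate. A witness $(P,Y,t)$ in (2) survives small changes of $W$ if $t$ is slightly reduced, since zero entries of $Y$ impose no condition. This gives lower semicontinuity.

For the lower bound, let $v$ be a left eigenvector for $\lambda$, padded with zeros. Take a single edge, with rows $v$ and $\operatorname{sign}(\lambda)v$ at its endpoints.

Summing the inequalities in (2) gives $t\|Y\|_F^2\le\operatorname{tr}(Y^\top PYW)$, which proves the first upper bound. They also imply $P|Y||W|\ge t|Y|$, which proves the second.

The difference $Z$ of two solutions of (1) satisfies $Z\circ(PZW)\ge Z\circ Z$, because $\sigma$ has slopes in $[0,1]$. Hence $\tau(W)<1$ implies uniqueness. The last assertion is proved in Section C.1. ∎

### B.2 Proof of Lemma 2

Put $Q=(1-\gamma)P$. Choose $\omega\le1\le\Omega$ so that all nonzero $|W_{ab}|$ lie in $[\omega,\Omega]$, with $\omega>0$. For a large constant $C_1$, set

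$$q=\frac{\gamma}{C_1n},\qquad\mu=\frac{q\omega}6,\qquad\delta=\frac{\mu^{4d}}{d\Omega}.$$

We claim that there are no $Y,Z$ with

$$Y=\Lambda\circ\big((QY+Z)W\big),\qquad\|Y\|_\infty=1,\qquad\|Z\|_\infty\le\delta.\tag{4}$$

This suffices. If $V-\Lambda\circ(QVW)=R$, then $Y=V-R$ satisfies the equation in (4) with $Z=QR$. By scaling, $\|V\|_\infty\le(1+\sqrt n/\delta)\|R\|_\infty$.

Suppose (4) holds. We enlarge the graph so that it generates the forcing term $Z$ itself. After a global sign change, some unit has $Y_{jb}=1$, and then $(QYW)_{jb}\ge1-d\Omega\delta\ge\frac12$.

For each $(i,a)$ with $Z_{ia}\ne0$, choose a walk $b=a_0,\dots,a_k=a$, with $k<2d$, whose weight has the sign of $Z_{ia}$. Add nodes $v_0,\dots,v_k$ as follows.

- Join $v_0$ to each old node $i'$ with weight $qQ_{i'j}$.
- Join consecutive new nodes with weight $q$.
- Add weight $|Z_{ia}|/\mu^{k+1}$ between $v_k$ and $i$.
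- Give $v_l$ the value $\operatorname{sign}(w(a_0,\dots,a_l))\,\mu^{l+1}$ in channel $a_l$, and zero elsewhere.
- Decrease $Y_{jb}$ by $q\mu$.

Call the resulting matrices $Q'$ and $Y'$. There are at most $nd$ paths, so $Y'_{jb}\in(0,1]$.

Each decrease of $Y_{jb}$ exactly cancels the contribution of the corresponding edges of the first kind. Hence $Q'Y'=QY+Z$ on the old nodes, and (4) gives $Y'\circ(Q'Y'W)\ge Y'\circ Y'$ there.

Now consider unit $(v_l,a_l)$. If $l=0$, edges of the first kind contribute at least $q(\frac12-ndq\mu\Omega)\ge q/3\ge2\mu$. If $l\ge1$, its predecessor contributes at least $q\omega\mu^l\ge2\mu^{l+1}$ in magnitude. In both cases the contribution has the sign of the unit's value.

There is only one other contribution. It has magnitude at most $q\Omega\mu^{l+2}$ if $l<k$, and at most $d\Omega\delta/\mu^{k+1}$ if $l=k$. Both bounds are at most $\mu^{l+1}$. Thus $Y'\circ(Q'Y'W)\ge Y'\circ Y'$ holds on the new nodes too.

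Each path adds a symmetric matrix of norm at most $4q$, so $\|Q'\|_2\le1-\gamma+4ndq<1$. Rescaling $Q'$ gives $\tau(W)>1$, a contradiction. ∎

### B.3 Proof of Theorem 3(a)

Process the blocks in topological order, absorbing the columns already computed into $X$. Later blocks do not change earlier residuals, so we may assume that $W$ is irreducible.

**Type O.** The right side of (1) preserves the coordinatewise order on the numbers $e_aY_{ia}$. Iterate it from the least corner of $[\inf\sigma,\sup\sigma]^{n\times d}$. The iterates increase in this order, so the energy $-\sum_{i,a} e_aY_{ia}$ falls at each step by at least the current residual. Its range is $O(n)$, so $O(n/\epsilon)$ steps suffice.

For the other two types, put $Q=(1-\gamma)P$ with $\gamma=\epsilon/(C\sqrt n)$. When $\|Y\|_\infty=O(1)$, replacing $P$ by $Q$ changes the residual by at most $\epsilon/3$.

**Type U, not type O.** Average $\sigma$ over a window of length $\epsilon/3$. The result $\tilde\sigma$ is within $\epsilon/3$ of $\sigma$, and its derivative lies in $[0,1]$ and is $O(1/\epsilon)$-Lipschitz. Define

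$$E(Y)=\tfrac12\|Y-\tilde\sigma(QYW+X)\|_F^2 .$$

Lemma 2 gives the Polyak–Łojasiewicz inequality $\|\nabla E\|_F^2\ge2E/K^2$, with $K=(Cn/\gamma)^C$.

We have $E(0)=O(n)$, and the corresponding sublevel set lies in a ball of radius $O(\sqrt n)$. On such balls, $\nabla E$ has Lipschitz constant $\mathcal L=O(\sqrt n/\epsilon)$. Starting at $0$, each gradient step of size $1/\mathcal L$ therefore multiplies $E$ by at most $1-1/(\mathcal LK^2)$. After polynomially many steps, $\sqrt{2E}\le\epsilon/3$.

**Type E.** Let $\Phi$ be the convex conjugate of $t\mapsto\int_0^t\sigma$. It is $1$-strongly convex and continuous on its domain, the closed range of $\sigma$. Also, $y=\sigma(t)$ if and only if $t\in\partial\Phi(y)$. Use the inner product with channel weights $|\Delta_a|$, split $Y=(Y_+,Y_-)$ by the signs of $\Delta$, and define

$$E(Y_+)=\max_{Y_-}\Big\{\sum_{i,a}\Delta_a\big[\Phi(Y_{ia})-X_{ia}Y_{ia}\big]-\tfrac12\operatorname{tr}(Y^\top QYW\Delta)\Big\}.$$

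In this inner product, $W_-$ is self-adjoint with norm at most $1$. The maximization is therefore $\gamma$-strongly concave. Its solution is the fixed point of the $(1-\gamma)$-contraction $Y_-\mapsto\sigma(QYW+X)_-$. It is thus efficiently computable and $O(1/\gamma)$-Lipschitz in $Y_+$.

By Danskin's theorem, $E$ is the sum of the $\Phi$ terms for $Y_+$ and a function with gradient $-(QYW+X)_+$. This gradient has Lipschitz constant $\mathcal L=O(1/\gamma)$. A proximal gradient step of size $1/\mathcal L$ satisfies

$$Y_+^{k+1}=\sigma\big((QY^kW+X)_++\mathcal L(Y_+^k-Y_+^{k+1})\big).$$

If the step has length $\zeta$, it lowers $E$ by at least $\mathcal L\zeta^2/2$ and leaves a residual of norm at most $2\mathcal L\zeta$.

Start at $Y_+=\sigma(X_+)$. This point minimizes the separable terms in $Y_+$, and the trace term is $O(n)$, so the initial energy is within $O(n)$ of the minimum. A residual of $\epsilon/3$ is reached within $O(n\mathcal L/\epsilon^2)$ steps.

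In all three cases, every update has a polynomially bounded Lipschitz constant. Polynomially many bits of precision therefore suffice. ∎

## Appendix C. Proofs Related to Hardness

### C.1 Critical Cells

We use the following theorem of Fiedler and Pták (1962). If all principal minors of a real matrix $M$ are positive, then each $y\neq0$ has a coordinate with $y_u(My)_u>0$.

Suppose a principal submatrix $W'$ of $W$ has $\tau(W')>1$, and use only its channels. Take a witness $(P,Y,t)$ with $t>1$. Passing to the bipartite double cover makes the diagonal of $P$ zero. Decreasing $t$ and the entries of $P$ slightly makes $P$ rational.

Some principal minor of $I-N_P/t$ is nonpositive. Let $c\in(0,1)$ be the least number for which a principal minor of $I-cN_P$ vanishes, and let $U$ be an inclusion-minimal index set of such a minor. Put $P_0=cP$, and let $N$ be the restriction of $N_{P_0}$ to $U$.

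Then $I-N$ is singular, and all its proper principal minors are positive. Its adjugate has rank one and positive diagonal. Hence its kernel is one-dimensional, and there are vectors $r,\ell$ with

$$Nr=r,\qquad\ell^\top N=\ell^\top,\qquad r_u\ell_u>0\quad(u\in U).$$

Normalize them so that $\|r\|_\infty=1$ and $r_{u_0}=\ell_{u_0}=1$ for some unit $u_0$. The graph $P_0$, with all units outside $U$ off, is a **cell**, and $u_0$ is its **port**. All its data are fixed algebraic numbers.

*Completion of Lemma 1.* Since $\ell^\top r>0$, the eigenvalue $1$ of $N$ is simple. The determinant $\det(I-tN)$ is positive for $0\le t<1$, so it is negative for $t$ slightly above $1$. On $tP_0\in\mathcal P$, choose $X$ so that some equilibrium has preactivations zero on $U$ and very large elsewhere. The Jacobian determinant of $Y-\sigma(tP_0YW+X)$ is negative there. This map has Brouwer degree $1$ on a large ball, so it has another zero. ∎

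**Lemma 8.** *Suppose $y=\sigma(Ny+h)$ with $\|h\|$ sufficiently small. Then $y=sr+O(\|h\|)$ for a scalar $s$ with the following properties.*

*(i) If $\sigma$ is piecewise linear, then $|s|\le1$, and $s=\operatorname{sign}(\ell^\top h)$ whenever $\ell^\top h\ne0$.*

*(ii) If $\sigma=\tanh$, then $|s|^3=O(\|h\|)$ and $\ell^\top h=\kappa s^3+O(\|h\|^{5/3})$, where $\kappa=\frac13\sum_u\ell_ur_u^3>0$.*

**Proof.** Let $t=Ny+h$ and write $y=\Lambda t$, with $\Lambda$ diagonal and entries in $[0,1]$. Then $(I-\Lambda N)y=\Lambda h$. Multilinearity in the rows gives

$$\det(I-\Lambda N)=\sum_{S\subseteq U}\ \prod_{u\in S}\Lambda_u\prod_{u\notin S}(1-\Lambda_u)\ \det\big((I-N)_S\big)\ \ge\ c_0\Big(1-\prod_u\Lambda_u\Big),$$

where $c_0>0$ is the least proper principal minor, counting the empty minor as $1$. The right side is at least $c_0\max_u(1-\Lambda_u)$. Cramer's rule now yields $\max_u(1-\Lambda_u)\|y\|=O(\|h\|)$.

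Since $\|t\|=O(\|y\|+\|h\|)$, it follows that $t-\sigma(t)=O(\|h\|)$. From $(I-N)y=h-(t-\sigma(t))$ we obtain

$$y=sr+O(\|h\|),\qquad t=sr+O(\|h\|),\qquad\ell^\top h=\ell^\top(t-\sigma(t)).$$

In case (i), the function $t-\sigma(t)$ is nondecreasing, vanishes on $[-1,1]$, and has positive slope just outside that interval. Therefore $|s|\le1+O(\|h\|)$. If $\ell^\top h>0$, some $u$ has $|t_u|>1$ and $\ell_ut_u>0$. Then $r_ut_u>0$, so $s\ge1-O(\|h\|)$. The negative case is analogous. Adjusting $s$ by $O(\|h\|)$ proves (i).

In case (ii), $t-\tanh t=O(\|h\|)$ forces $\|t\|=O(\|h\|^{1/3})$. Now substitute $t_u-\tanh t_u=t_u^3/3+O(|t_u|^5)$. ∎

### C.2 Available Interactions

Let $K(b,b')\subseteq\mathbb R^2$ be the convex cone generated by the pairs $(w(\pi),w(\bar\pi))$, over all walks $\pi$ from $b$ to $b'$.

**Lemma 9.** *Let $W$ be irreducible and not tame. There are cells $\mathsf C_+,\mathsf C_-$, with port channels $b_+,b_-$, and constants $g_+,g_->0$ such that, for all signs $e,e'$, the cone $K(b_e,b_{e'})$ contains the line spanned by $(ee'g_{e'},\,g_e)$.*

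**Proof.** *Case 1: no invertible diagonal $\Delta$ makes $W\Delta$ symmetric.* Since $\tau(W)>1$, a cell exists. Use it for both signs, let $b$ be its port channel, and take $g_\pm=1$. We show that $K(b,b)=\mathbb R^2$.

Some closed walk at $b$ has $w(\pi)\ne w(\bar\pi)$. Otherwise, define $\Delta_a=w(\bar\pi)/w(\pi)$ using any walk of nonzero weight from $b$ to $a$. Appending a fixed return walk of nonzero weight shows that $\Delta_a$ is nonzero and independent of $\pi$. Extending $\pi$ by one arc gives $W_{aa'}\Delta_{a'}=W_{a'a}\Delta_a$, contrary to assumption.

The generators of $K(b,b)$ are closed under swapping coordinates and under coordinatewise multiplication. They include $(1,1)$, a pair with negative first coordinate, and a pair $(f,f')$ with $f\ne f'$.

If $f=-f'$, the cone contains $(1,-1)$, $(-1,1)$ and their product $(-1,-1)$, so it is the plane. Otherwise, assume $|f|>|f'|$. High even powers put $(1,0)$ in its closure. Multiplying by the negative pair and swapping gives all four coordinate directions. A dense convex cone in $\mathbb R^2$ is the whole plane.

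*Case 2: such a $\Delta$ exists.* Type E fails for both $\Delta$ and $-\Delta$, so both $W_+$ and $W_-$ have spectral radius above $1$. Their spectra are real. Lemma 1 therefore gives $\tau(W_\pm)>1$, and we choose a cell $\mathsf C_\pm$ in each.

Every walk from $b$ to $b'$ satisfies $w(\pi)\Delta_{b'}=w(\bar\pi)\Delta_b$. By the sign fact, $K(b,b')$ is the entire line given by this equation. Take $g_\pm=1/|\Delta_{b_\pm}|$. ∎

### C.3 Connecting the Cells

Let $JH$ be symmetric, with $J$ a diagonal sign matrix. Let $M\ge2$ bound the dimension $m$ and the absolute entries of $H$. The notation $\tilde O(\cdot)$ hides fixed powers of $M$. Let cell $i$ be a copy of $\mathsf C_{J_i}$, with data $N_i,r_i,\ell_i,\kappa_i$, and put $g_i=g_{J_i}$.

**Lemma 10.** *Let $0<\eta\le M^{-C}$ for a sufficiently large $C$, and let $|\beta_i|\le M\eta$. In time polynomial in the input length, $M$ and $\log(1/\eta)$, one can construct an instance containing these cells. Its propagation matrix has zero diagonal and norm bounded away from $1$. In every $\eta^2$-equilibrium, after the replacement in Appendix A, cell $i$ satisfies $y_i=\sigma(N_iy_i+h_i)$, where*

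$$\|h_i\|=\tilde O\big(\eta\|s\|_\infty+|\beta_i|+\eta^2\big),\qquad\ell_i^\top h_i=g_i\big(\eta(Hs)_i+\beta_i\big)+\tilde O(\eta^2).\tag{5}$$

*Here $s_i$ is the scalar from Lemma 8.*

**Proof.** Fix $\theta\in(0,\frac14]$ with $\theta\max|W_{ab}|\le\frac14$. Let $\pi=(a_0,\dots,a_k)$ run from the port channel of cell $i$ to that of cell $j$.

A *link* of strength $\alpha\ge0$ along $\pi$ is a path $v_0,\dots,v_k$ with edge weights $\theta$. Only channel $a_l$ is on at $v_l$, and it has zero external input. Join $v_0$ to the nodes of cell $i$ using $\sqrt{\eta\alpha}$ times the port node's row of $P_0$. Join $v_k$ to cell $j$ in the same way.

We use $O(m^2)$ links, each of bounded length and strength $O(M)$. We also multiply the internal weights of cell $i$ by $1+\eta\xi_i$, where $\xi_i=\tilde O(1)$, and give its port the input $g_i\beta_i$. The strengths and the $\xi_i$ are chosen below.

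The propagation matrix is within $\tilde O(\sqrt\eta)$ of a block-diagonal matrix whose blocks are cells and paths. Each block has norm at most a constant below $1$. This proves the norm assertion.

Let $T$ be the tridiagonal coupling matrix of the on units in a link. Its absolute row sums are at most $\frac12$. The corner entries of $G=(I-T)^{-1}$ are

$$(G_{k0},G_{0k})=\frac{\theta^k}{\det(I-T)}\,\big(w(\pi),w(\bar\pi)\big),\qquad\det(I-T)>0.\tag{6}$$

Now take any $\eta^2$-equilibrium. All values are bounded and $|\sigma(t)|\le|t|$, so the vector $z$ of values on a link is $\tilde O(\sqrt\eta)$. Consequently $h_i=\tilde O(\eta)$, and Lemma 8 gives $N_iy_i=s_ir_i+\tilde O(\eta)$.

The input from cell $i$ to $v_0$ is $\sqrt{\eta\alpha}$ times the port coordinate of $N_iy_i$. Using $\sigma(t)=t+O(|t|^3)$, we find

$$z_l=\sqrt{\eta\alpha}\,(G_{l0}s_i+G_{lk}s_j)+\tilde O(\eta^{3/2}).$$

Conversely, $v_0$ adds to $h_i$ the port column of $N_i$, multiplied by $\sqrt{\eta\alpha}\,z_0$. That column has inner product $1$ with $\ell_i$. Up to $\tilde O(\eta^2)$, the link therefore adds

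$$\eta\alpha(G_{00}s_i+G_{0k}s_j)\ \text{ to }\ell_i^\top h_i,\qquad\eta\alpha(G_{k0}s_i+G_{kk}s_j)\ \text{ to }\ell_j^\top h_j .$$

For $i<j$, the desired pair of off-diagonal coefficients is

$$(g_jH_{ji},\,g_iH_{ij})=H_{ij}\,(J_iJ_jg_j,\,g_i).$$

By Lemma 9 and (6), each direction of this line is a nonnegative combination of finitely many fixed links. We can thus realize the pair with strengths $O(M)$.

Rescaling cell $i$ adds $\eta\xi_i(\ell_i^\top r_i)s_i+\tilde O(\eta^2)$ to $\ell_i^\top h_i$. Since $\ell_i^\top r_i>0$, we can choose $\xi_i$ to make the diagonal coefficient $g_iH_{ii}$. These expansions prove both estimates in (5). Rounding the data to $O(\log(M/\eta))$ bits preserves them. ∎

### C.4 Proof of Theorem 3(b)

Switch off every channel outside one block that is not tame. We may then assume that $W$ is irreducible. We reduce from (3).

**Piecewise-linear activations.** Apply Lemma 10 with $\beta=\eta p$. By Lemma 8(i) and (5), we have $s\in[-1,1]^m$, and $s_i=\operatorname{sign}((Hs+p)_i)$ unless $|(Hs+p)_i|=\tilde O(\eta)$. Thus $s$ solves (3) with error $\tilde O(\eta)$. The port values are within $\tilde O(\eta)$ of $s$, so after clipping to $[-1,1]$ they do too. An inverse-polynomial $\eta$ suffices.

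**The tanh activation.** First apply Lemma 10 with $\beta=\eta^{3/2}p$, for arbitrary polynomially bounded $H,p$ with $JH$ symmetric. Lemma 8(ii) and (5) give

$$\|s\|_\infty^3=\tilde O(\eta\|s\|_\infty+\eta^{3/2}).$$

Hence $s=\tilde O(\sqrt\eta)$ and $h_i=\tilde O(\eta^{3/2})$. The port values divided by $\sqrt\eta$ form a vector $x$ with

$$(\kappa_i/g_i)\,x_i^3=(Hx+p)_i+\tilde O(\sqrt\eta).$$

We can therefore solve, to any inverse-polynomial residual, every system

$$c_ix_i^3=(Sx+p')_i,\qquad S=S^\top,\tag{7}$$

whose data and reciprocals $1/c_i$ are polynomially bounded. To do so, put $J_i=\operatorname{sign}c_i$, substitute $x_i=\lambda_i\tilde x_i$ with $\lambda_i=(\kappa_i/(g_i|c_i|))^{1/4}$, and multiply equation $i$ by $J_i\lambda_i$.

It remains to encode (3) in the form (7). Using real cube roots, let

$$\psi(u)=2u^{1/3}-(u+1)^{1/3}-(u-1)^{1/3}.$$

This function is odd and positive for $u>0$. For $u\ge1$, positivity follows from concavity. For $0<u<1$, it follows from $(1+u)^{1/3}-(1-u)^{1/3}\le(2u)^{1/3}$.

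The function $\chi(t)=\psi(e^t)$ has bounded variation and decays exponentially at both ends. For small $\nu>0$, put $\zeta=\nu/C$ and

$$\Psi(u)=\frac{\zeta}{\int\chi}\sum_{|k\zeta|\le C\log(1/\nu)}\psi(e^{k\zeta}u).$$

For $u>0$, this is a truncated Riemann sum with positive terms, and the full sum is $1+O(\zeta)$ uniformly in $u$. Hence $|\Psi|\le1+\nu$ everywhere, and

$$|\Psi(u)-\operatorname{sign}u|\le\nu\qquad\text{for }\nu\le|u|\le1/\nu .$$

Expand $\Psi(u)=\sum_kw_k(u+v_k)^{1/3}$. The number of terms and all $|w_k|$, $1/|w_k|$, $|v_k|$ are polynomial in $1/\nu$.

Given an instance of (3), introduce variables $x_{ik}$. Write $z_i=\sum_kw_kx_{ik}$ and $u=Hz+p$, and impose

$$x_{ik}^3=u_i+v_k .$$

Multiplying this equation by $J_iw_k$ gives (7), with the symmetric matrix $S_{ik,jl}=w_k(JH)_{ij}w_l$.

The cube root is globally Hölder continuous, so an inverse-polynomial residual ensures $|z_i-\Psi(u_i)|\le\nu$. Thus $|z_i|\le1+2\nu$. For a small enough inverse-polynomial $\nu$, this gives $|u_i|\le1/\nu$. It follows that $z_i$ is within $2\nu$ of $\operatorname{sign}u_i$ unless $|u_i|<\nu$. Clipping $z$ solves (3) with error $\operatorname{poly}(m)\,\nu$.

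**Simple graphs.** Let $P$ be the $n\times n$ matrix constructed above. Put $v=(I-P)^{-1}\mathbf 1$, so $1\le v_i=O(\sqrt n)$. Add a node $0$ with all channels off, and define symmetric weights $a_{ij}=v_iP_{ij}v_j$ and $a_{i0}=v_i$. Node $i\ge1$ has degree $v_i^2$. The normalized adjacency matrix $\hat P$ therefore contains $P$ as a principal submatrix.

For a prime $q$, replace each node by a copy of $\mathbb F_q^2$, giving all copies the original node's input. Set $k_{ij}=\lfloor qa_{ij}/\max a\rfloor$. Join $(i,x,y)$ to $(j,x',y')$ when

$$y+y'+xx'\in\{0,\dots,k_{ij}-1\}\pmod q .$$

The graph is simple because $a_{ii}=0$.

Let $\Pi$ be the averaging projection on $\mathbb F_q^2$. The incidence matrix $B$ for a single residue is symmetric and $q$-regular. Two distinct points have one common neighbor if their first coordinates differ, and none otherwise. So $B^2$ has eigenvalues $q$ and $0$ on the complement of the constants, giving $\|B-q\Pi\|_2\le\sqrt q$.

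The new normalized adjacency matrix is consequently within $\operatorname{poly}(n)/\sqrt q$ of $\hat P\otimes\Pi$ in spectral norm. Since $\sigma$ is bounded and nonexpansive, averaging any $\epsilon'$-equilibrium over each class gives a $\operatorname{poly}(n)(\epsilon'+q^{-1/2})$-equilibrium for $\hat P$. Polynomially large $q$ and $1/\epsilon'$ complete the reduction. ∎

### C.5 Other Related Proofs

**Corollary 5.** An energy model places $\mathrm{EQ}(W,\sigma)$ in PLS. If $W$ is not tame, Theorem 3(b) then gives PPAD ⊆ PLS. If $W$ is tame, Theorem 3(a) gives a polynomial-time solver, which is in particular an energy model. ∎

**Corollary 6.** If $W\Delta$ is symmetric for an invertible diagonal $\Delta$, the two displayed cycle products agree. The hypotheses thus exclude types E and O, leaving only type U.

For the second assertion, Lemma 1 gives $\tau(W)=\|W\|_2$ for symmetric $W$. Both $\tau>1$ and the failure of type O persist under small perturbations. Rational matrices with no zero entries and unequal cycle products are dense. ∎

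**Corollary 7.** Since $\tau(W)>1$, a cell exists. By symmetry and the sign fact, $K(b,b)$ is the line spanned by $(1,1)$. The proof of Lemma 10 therefore applies with $J=I$ to every symmetric $H$.

For symmetric $H$, problem (3) asks for an approximate KKT point of a box-constrained quadratic program. This is CLS-hard when $\delta$ is given in binary (Fearnley et al., 2024). Scale the coefficients into $[-1,1]$, and apply the piecewise-linear reduction of Section C.4 with $\eta=\delta/\operatorname{poly}(m)$. ∎
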